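\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Optimal Sobolev Regularity of the Constrained Fermat-Torricelli-Weber Point in real Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract} The point of a closed convex set that minimizes a weighted sum of distances to non-collinear anchors depends continuously on the anchors, but it need not be Lipschitz. We find its optimal Sobolev regularity along moving anchors, for an arbitrary constraint set in a real Hilbert space. In Section 2 we show that the solution has square-integrable speed whenever the velocities of the anchors have bounded variation. If distinct anchors move with constant velocities, the speed belongs to weak $L^{5/2}$, and in the plane to weak $L^3$. The bounds depend neither on the shape of the constraint set nor on the dimension. In Section 3 we show, with three anchors of equal weight, that none of the exponents $2$, $5/2$, $3$ can be improved. We also show that the solution can travel an infinite distance under a motion of class $C^{1,\alpha}$ for every $\alpha<1$.

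\medskip
\noindent{\bf Key Words} Fermat-Weber problem $\cdot$ Closed convex constraint $\cdot$ Solution stability $\cdot$ Sobolev regularity $\cdot$ Moving anchors
\end{quote}

\section{Introduction and Preliminary}

Fermat asked for the point with the least total distance to the vertices of a triangle, and Torricelli constructed it. Weber \cite{Weber} made the weighted version a basic model of facility location. It is usually solved by the iteration of Weiszfeld \cite{Weiszfeld}; see \cite{Kuhn,BS}. Nguyen \cite{Nguyen} studied the constrained problem
\[
\min\Big\{f(x,a)=\sum_{i=1}^m w_i\|x-a_i\|\ \Big|\ x\in C\Big\},\eqno(FTW_a)
\]
where $C$ is a nonempty closed convex subset of a real Hilbert space $H$ and $a=(a_1,\dots,a_m)\in H^m$ is the tuple of anchors. The weights are positive, and we normalize them by $\sum_iw_i=1$. Let $\Delta\subset H^m$ be the set of non-collinear tuples. For $a\in\Delta$ there is exactly one solution $M(a)$. It is shown in \cite{Nguyen} that $M$ is continuous on $\Delta$ and that the optimal value is a convex function of $a$.

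Continuity says little about how the optimal facility moves when its customers move. One would like to know whether it travels a finite distance, whether it is the integral of its velocity, and how often that velocity can be large. The instability of the Weber point is a known obstacle in mobile facility location \cite{DK}.

The general theory of perturbations \cite[Chapter 4]{BoSh} gives H\"older estimates under quadratic growth, and such estimates do not bound the length of a curve. Its Lipschitz estimates need further assumptions, and $M$ is not Lipschitz even when $C$ is a segment (Example \ref{plane}). For multi-source Weber problems, Long, Nam, Tai and Tammer \cite{LNTT} recently obtained Lipschitz continuity of the value and semicontinuity of the solutions. The closest work is that of Ross and Witt Nystr\"om \cite{RW}. They treat finite-valued functions on Euclidean spaces that are jointly semiconvex and strongly convex in the variable. They prove that the minimizer is locally a Lipschitz function of the parameter and of a subgradient of the value, and hence is differentiable almost everywhere.

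In this work we let the anchors follow a path $a:[0,1]\to\Delta$ and determine the regularity of $x(t)=M(a(t))$. The middle column below holds for every $C$. The last column occurs for a suitable compact $C$. In the second and third rows the anchors do not collide.
\begin{center}\small
\begin{tabular}{l|l|l}
Motion of the anchors & Always & For some $C$\\ \hline
velocities of bounded variation & $\dot x\in L^2$ & $\dot x\notin L^p$ for all $p>2$\\
constant velocities, $\dim H\ge3$ & $\dot x\in$ weak $L^{5/2}$ & $\dot x\notin L^{5/2}$\\
constant velocities, $\dim H=2$ & $\dot x\in$ weak $L^{3}$ & $\dot x\notin L^{3}$\\
$C^{1,\alpha}$ for every $\alpha<1$ & $x$ is continuous & $x$ has infinite length
\end{tabular}
\end{center}
The examples in the first and last rows lie in $\R^3$, and the motion in the first of them is a uniform rotation.

The form of this answer is modelled on the theorem of Parusi\'nski and Rainer \cite{PR} on roots of polynomials, but the proofs are unrelated. Our $L^2$ estimate rests on a monotonicity inequality of the same kind as \cite[(2.10)]{RW}, and for constant velocities it is a short step from that inequality. The main contributions are the gain beyond the exponent $2$ and the examples showing that all the estimates are optimal.

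We now fix the notation. The normal cone of $C$ at $x\in C$ is
\[
N(x,C)=\{n\in H\mid \ip{n}{y-x}\le0\text{ for all }y\in C\}.
\]
A subgradient of the norm at $z$ is $z/\|z\|$ if $z\ne0$, and any vector of the closed unit ball if $z=0$. We write $|E|$ for the Lebesgue measure of $E\subset\R$. A function $g$ on $[0,1]$ is in weak $L^p$ if $\sup_{s>0}s^p|\{\|g\|>s\}|<\infty$; it is then in $L^q$ for all $1\le q<p$. We measure non-collinearity by
\[
\sigma(a)^2=\inf\Big\{\sum_iw_i\,{\rm dist}(a_i,\ell)^2\ \Big|\ \ell\text{ is a line in }H\Big\}.
\]

\begin{Remark}\label{prelim}\rm We use the following standard facts.
\begin{enumerate}[(a)]
\item The number $\sigma(a)^2$ is the sum of all eigenvalues but the largest of the weighted covariance operator of the anchors. Thus $\sigma$ is continuous, and it is positive exactly on $\Delta$.
\item By the sum rule \cite[Chapter 16]{BC}, a point $x\in C$ solves $(FTW_a)$ if and only if there are subgradients $u_i$ of the norm at $x-a_i$ with $-\sum_iw_iu_i\in N(x,C)$.
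\item If $n\in N(x,C)$ and $n'\in N(x',C)$, then $\ip{n'-n}{x'-x}\ge0$.
\item If $D$ is the diameter of the set of anchors, then $\|M(a)-a_i\|\le{\rm dist}(a_1,C)+2D$ for all $i$. Indeed, comparison with the projection of $a_1$ on $C$ shows that the optimal value, and hence the distance from $M(a)$ to its nearest anchor, is at most ${\rm dist}(a_1,C)+D$.
\item An absolutely continuous curve in $H$ is differentiable almost everywhere and is the integral of its derivative \cite[Appendix]{Brezis}.
\end{enumerate}
\end{Remark}

\section{Analysis}

Let $a:[0,1]\to\Delta$ be continuous. Put
\[
x(t)=M(a(t)),\qquad z_i(t)=x(t)-a_i(t).
\]
For each $t$ choose subgradients $u_i(t)$ as in Remark \ref{prelim}(b), so that
\[
n(t):=-\sum_iw_iu_i(t)\in N(x(t),C),\qquad\|n(t)\|\le1.
\]
Fix positive numbers $\sigma$ and $R$ with $\sigma(a(t))\ge\sigma$ and $\|z_i(t)\|\le R$ for all $i$ and $t$. By Remark \ref{prelim}(d), the number $R$ can be chosen to depend on $C$ only through its distance from the anchors.

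\subsection{A quantitative form of strict convexity}

Write $\|z\wedge h\|^2=\|z\|^2\|h\|^2-\ip zh^2$. For fixed $z$, the quantity $\|z\wedge h\|$ is a seminorm in $h$ that vanishes at $h=z$. For $h\neq0$ we have $\|(x-a_i)\wedge h\|=\|h\|\,{\rm dist}(a_i,x+\R h)$. Therefore
\begin{equation}\label{wedge}
\sum_iw_i\|(x-a_i)\wedge h\|^2\ge\sigma(a)^2\|h\|^2\qquad\text{for all }x,h\in H.
\end{equation}
The next lemma is a two-point version of the quadratic growth of $f$; compare \cite{MS}.

\begin{Lemma}\label{strong}
Let $a,a'\in H^m$ and $x,x'\in H$. Suppose that $z_i=x-a_i$ and $z_i'=x'-a_i'$ have norm at most $R$, and let $u_i,u_i'$ be subgradients of the norm at $z_i,z_i'$. Then
\[
\sum_iw_i\ip{u_i'-u_i}{z_i'-z_i}\ge\frac{\sigma(a)^2}{2R^3}\|x'-x\|^2-\frac1R\max_i\|a_i'-a_i\|^2.
\]
\end{Lemma}
{\bf Proof.} Suppose that $z_i,z_i'$ have positive norms $r,r'$ and form the angle $\phi$. Then
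\[
\ip{u_i'-u_i}{z_i'-z_i}=(r+r')(1-\cos\phi)\ge\frac{r+r'}{2}\sin^2\phi\ge\frac{\|z_i\wedge z_i'\|^2}{R^3}.
\]
If one of the two vectors is zero, the last term vanishes and the first is nonnegative, so the inequality between them still holds. Moreover,
\[
\|z_i\wedge z_i'\|^2=\|z_i\wedge(z_i'-z_i)\|^2\ge\tfrac12\|z_i\wedge(x'-x)\|^2-R^2\|a_i'-a_i\|^2.
\]
Multiply by $w_i$, sum, and use \eqref{wedge}. \qedsymbol

\subsection{Stability along curved motions}

\begin{Theorem}\label{L2}
Let $a_i(t)=a_i(0)+\int_0^tv_i$, where $\|v_i(t)\|\le L$ and $B=\sum_iw_i{\rm Var}(v_i)<\infty$. Then $x$ is absolutely continuous and
\[
\int_0^1\|\dot x(t)\|^2dt\le\mathcal E:=\frac{2R^3}{\sigma^2}\Big(2L+B+\frac{L^2}R\Big).
\]
In particular, the length of $x$ is at most $\sqrt{\mathcal E}$, whatever the number of anchors.
\end{Theorem}
{\bf Proof.} Let $t<t'$ and $h=t'-t$. Remark \ref{prelim}(c) gives $\sum_iw_i\ip{u_i(t')-u_i(t)}{x(t')-x(t)}\le0$. Together with Lemma \ref{strong}, this yields
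\begin{equation}\label{two}
\frac{\sigma^2}{2R^3}\frac{\|x(t')-x(t)\|^2}h\le\frac{L^2h}R-\sum_iw_i\Big\langle u_i(t')-u_i(t),\frac{a_i(t')-a_i(t)}h\Big\rangle.
\end{equation}
Take a partition $0=t_0<\dots<t_q=1$ with steps $h_k=t_k-t_{k-1}$. The difference quotients of the anchors are $v_i^k=\int_0^1v_i(t_{k-1}+\lambda h_k)\,d\lambda$, so $\sum_k\|v_i^{k+1}-v_i^k\|\le{\rm Var}(v_i)$. Since $\|u_i\|\le1$, summation by parts gives
\[
\Big|\sum_k\ip{u_i(t_k)-u_i(t_{k-1})}{v_i^k}\Big|\le2L+{\rm Var}(v_i).
\]
Summing \eqref{two}, we obtain $\sum_k\|x(t_k)-x(t_{k-1})\|^2/h_k\le\mathcal E$ for every partition. By the Cauchy-Schwarz inequality, $x$ is absolutely continuous. The integral bound follows from Remark \ref{prelim}(e) and Fatou's lemma along the dyadic partitions. \qedsymbol

\medskip
Inequality \eqref{two} also certifies the whole path from finitely many solutions. The bisection below follows the idea of sandwich algorithms for convex functions \cite{Rote}.

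\begin{Corollary}
If the velocities are constant, one can find a step function within $\varepsilon$ of $x$ on all of $[0,1]$ by computing $x(t)$ and the multipliers $u_i(t)$ at no more than $2+4\sqrt{\mathcal E}/\varepsilon$ times.
\end{Corollary}
{\bf Proof.} Put $\varphi(t)=\frac{2R^3}{\sigma^2}\big(L^2t/R-\sum_iw_i\ip{u_i(t)}{v_i}\big)$. By \eqref{two},
\[
\|x(t')-x(t)\|^2\le(t'-t)(\varphi(t')-\varphi(t)).
\]
So $\varphi$ is nondecreasing, and $\varphi(1)-\varphi(0)\le\mathcal E$. Starting from $[0,1]$, bisect an interval $[t,t']$ whenever the right side exceeds $\varepsilon^2$. On each final interval, $x$ stays within $\varepsilon$ of its initial value. At most $\min\{1/h,\mathcal Eh/\varepsilon^2\}$ intervals of length $h$ are bisected. The sum of these numbers over dyadic $h$ is at most $4\sqrt{\mathcal E}/\varepsilon$. \qedsymbol

\subsection{Stability along straight motions}

In this subsection we assume that, for all $t\in[0,1]$,
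\begin{equation}\label{straight}
a_i(t)=a_i(0)+tv_i,\qquad\|v_i\|\le L,\qquad\|a_i(t)-a_j(t)\|\ge\delta>0\quad(i\ne j).
\end{equation}
The letter $K$ denotes constants that depend only on $R,\sigma,\delta,L$ and may change from line to line. We take $s\ge s_0$, where $s_0\ge\max\{1,4L\}$ is large in terms of the same quantities.

Call $t\in(0,1)$ {\it fast} if $\dot x(t)$ exists, $\|\dot x(t)\|>s$, and $x(t)$ is not an anchor. The last condition removes only countably many times. Indeed, if $\|\dot x(t)\|>L$ and $z_i(t)=0$, then $t$ is an isolated zero of $z_i$.

The proof has three steps. At a fast time, one anchor is very close to the solution and almost on a supporting hyperplane of $C$. Because this anchor moves on a line, the normal vector is then almost orthogonal to its velocity, except near the first and last such times. On the other hand, fast motion forces the normal vector to turn towards that velocity.

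\begin{Lemma}\label{near}
Let $t$ be fast and let $a_j(t)$ be an anchor nearest to $x(t)$. Then
\[
\|z_j(t)\|\le Ks^{-2},\qquad|\ip{n(t)}{u_j(t)}|\le\frac{2L}s\|n(t)\|.
\]
\end{Lemma}
{\bf Proof.} Let $r_i=\|z_i(t)\|$ and let $P_i$ be the orthogonal projection on $u_i(t)^\perp$. Each $u_i$ is differentiable at $t$, with $\dot u_i=P_i(\dot x-v_i)/r_i$. Remark \ref{prelim}(c) gives $\ip{\dot n}{\dot x}\ge0$, that is,
\[
\sum_i\frac{w_i}{r_i}\ip{P_i\dot x-P_iv_i}{P_i\dot x}\le0.
\]
We have $2\ip{p-q}p\ge\|p\|^2-\|q\|^2$ for all $p,q\in H$, and $r_i\ge\delta/2$ for $i\ne j$. Hence
\[
A:=\sum_i\frac{w_i}{r_i}\|P_i\dot x\|^2\le\frac{L^2w_j}{r_j}+\frac{2L^2}\delta.
\]
Since $r_i\|P_i\dot x\|=\|z_i\wedge\dot x\|$, inequality \eqref{wedge} gives $A\ge\sigma^2s^2/R^3$. For large $s_0$ this is at least $4L^2/\delta$, so $A\le2L^2w_j/r_j$. It follows that $r_j\le2L^2R^3/(\sigma s)^2$ and $\|P_j\dot x\|\le\sqrt2L$.

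The function $t'\mapsto\ip{n(t)}{x(t')}$ has a maximum at $t$, so $\ip n{\dot x}=0$. Thus
\[
|\ip n{u_j}|\,|\ip{\dot x}{u_j}|=|\ip n{P_j\dot x}|\le\sqrt2L\|n\|.
\]
Finally, $\ip{\dot x}{u_j}^2\ge s^2-2L^2\ge s^2/2$. \qedsymbol

\medskip
Fix $j$, and let $F$ be the set of fast times at which $a_j$ is the nearest anchor. Write $w,v,z,u$ for $w_j,v_j,z_j,u_j$, and define
\[
\Psi(t)=\ip{n(t)}v,\qquad G(t,y)=\sum_{i\ne j}w_i\frac{y+a_j(t)-a_i(t)}{\|y+a_j(t)-a_i(t)\|}.
\]
For $t\in[0,1]$ and $\|y\|\le\delta/2$, the first and second derivatives of $G$ are bounded by $K$. By Lemma \ref{near}, for $t\in F$,
\begin{equation}\label{onF}
\|z(t)\|\le Ks^{-2},\quad|\ip{n(t)}{z(t)}|\le Ks^{-3},\quad n(t)=-wu(t)-G(t,z(t)).
\end{equation}
When two times $t,t'\in F$ are given, we put $h=t'-t$ and mark the values at $t'$ by a prime. Note that $x'-x=z'-z+hv$.

\begin{Lemma}\label{tangent}
Let $\tau>0$, $t\in F$ and $\inf F+\tau<t<\sup F-\tau$. Then
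\[
|\Psi(t)|\le K\big(s^{-3}/\tau+s^{-2}\big).
\]
\end{Lemma}
{\bf Proof.} For $t'\in F$, the inequality $\ip n{x'-x}\le0$ reads
\[
h\Psi(t)\le\ip nz-\ip{n'}{z'}+\ip{n'-n}{z'}.
\]
The first two terms are bounded by $Ks^{-3}$. Since $\ip{u'-u}{z'}\ge0$, \eqref{onF} gives
\[
\ip{n'-n}{z'}\le\|G(t',z')-G(t,z)\|\,\|z'\|\le K(|h|+s^{-2})s^{-2}.
\]
So $h\Psi(t)\le Ks^{-3}+K|h|s^{-2}$. Apply this once with $h>\tau$ and once with $h<-\tau$. \qedsymbol

\begin{Lemma}\label{turn}
For every nonempty measurable set $E\subset F$,
\[
|E|\le Ks^{-2}\Big(\sup_E\Psi-\inf_E\Psi+s^{-2}\Big).
\]
\end{Lemma}
{\bf Proof.} Let $t<t'$ belong to $F$ and put $y=z'-z$. From $\ip{n'-n}{y+hv}\ge0$ and \eqref{onF} we get
\[
h(\Psi(t')-\Psi(t))\ge\Big[w\ip{u'-u}y+\ip{G(t',z')-G(t',z)}y\Big]+\ip{G(t',z)-G(t,z)}y.
\]
Apply Lemma \ref{strong} with both tuples equal to $a(t')$, with the points $a_j(t')+z$ and $a_j(t')+z'$, and with $2R$ in place of $R$. It shows that the bracket is at least $\kappa\|y\|^2$, where $\kappa=\sigma^2/(16R^3)$. Put $b(t)=\partial_tG(t,0)$. Then
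\[
\|G(t',z)-G(t,z)-hb(t)\|\le Kh(h+s^{-2}),
\]
and therefore
\[
\Psi(t')-\Psi(t)\ge\kappa\frac{\|y\|^2}h+\ip{b(t)}y-Kh\|y\|-Ks^{-2}\|y\|.
\]
We estimate the last three terms. The function $b$ is Lipschitz and $\|z\|,\|z'\|\le Ks^{-2}$, so
\[
\ip{b(t)}y\ge\ip{b(t')}{z'}-\ip{b(t)}z-Khs^{-2},\qquad h\|y\|\le Khs^{-2}.
\]
By Young's inequality, the last term is at least $-\kappa\|y\|^2/(2h)-Khs^{-4}$. Hence, for a suitable constant $K_1$, the function
\[
\Theta(t)=\Psi(t)-\ip{b(t)}{z(t)}+K_1s^{-2}t
\]
satisfies
\begin{equation}\label{theta}
\Theta(t')-\Theta(t)\ge\frac\kappa2\,\frac{\|z(t')-z(t)\|^2}{t'-t}\qquad\text{for }t<t'\text{ in }F.
\end{equation}
In particular, $\Theta$ is nondecreasing on $F$. Also $|\Theta-\Psi|\le Ks^{-2}$ on $F$.

All but countably many $t\in E$ are limits from the right of points of $E$, and $\|\dot z(t)\|>s/2$ on $E$. Each such $t$ is thus the left end of arbitrarily short intervals $[t,t']$ with $t'\in E$ and $\|z(t')-z(t)\|\ge s(t'-t)/2$. By Vitali's covering theorem, there are finitely many disjoint intervals of this kind with total length at least $|E|/2$. Summing \eqref{theta} over them gives $\kappa s^2|E|/16\le\sup_E\Theta-\inf_E\Theta$. \qedsymbol

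\medskip
We can now prove the main estimate.

\begin{Theorem}\label{main}
Let $C$ be any nonempty closed convex subset of $H$, and let $a:[0,1]\to\Delta$ satisfy \eqref{straight}. There is a constant $K$, depending only on $R,\sigma,\delta,L$, such that for all $s>0$
\[
|\{t\mid\|\dot x(t)\|>s\}|\le Km\,s^{-5/2}.
\]
If $\dim H=2$, the right side can be replaced by $Km\,s^{-3}$.
\end{Theorem}
{\bf Proof.} For $s<s_0$ it is enough to enlarge $K$. For $s\ge s_0$ it is enough to bound $|F|$ for each $j$. Given $\tau>0$, let $F_\tau=F\cap(\inf F+\tau,\sup F-\tau)$. Lemmas \ref{tangent} and \ref{turn} give
\begin{equation}\label{middle}
|F_\tau|\le K\big(s^{-5}/\tau+s^{-4}\big).
\end{equation}
Since $|F|\le|F_\tau|+2\tau$, the choice $\tau=s^{-5/2}$ proves the first assertion.

Now let $H=\mathbb C$ and take $\tau=s^{-2}$. By \eqref{middle}, $|F_\tau|\le Ks^{-3}$. The rest of $F$ lies in two intervals of length $s^{-2}$. For $t\in F$ write $n=(\xi+{\rm i}\zeta)u$ with $\xi,\zeta$ real. Lemma \ref{near} and $s\ge4L$ give
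\[
|\xi|\le|\zeta|\le1,\qquad|\xi|\le K|\zeta|/s.
\]
Divide $F\setminus F_\tau$ into at most four sets $E$, each lying in one of the two intervals and having $\zeta\ge0$ throughout or $\zeta<0$ throughout. By Lemma \ref{turn}, it suffices to show that $|n'-n|\le K/s$ for $t,t'\in E$.

Put $c=w+\xi+{\rm i}\zeta$. Then $cu=-G(t,z)$ by \eqref{onF}, so $|c'u'-cu|\le Ks^{-2}$. Comparing $|c'|^2$ with $|c|^2$, we find
\[
|\zeta'^2-\zeta^2|\le Ks^{-2}+K(|\zeta|+|\zeta'|)/s.
\]
As $\zeta$ and $\zeta'$ have the same sign, this implies $|\zeta'-\zeta|\le K/s$. (If $|\zeta|+|\zeta'|\le1/s$ this is immediate; otherwise divide by $|\zeta|+|\zeta'|$.) Thus $|c'-c|\le K/s$. Next, $w\le|w+\xi|+|\zeta|\le2|c|$, so
\[
w|u'-u|\le2|cu'-cu|\le2|c-c'|+2|c'u'-cu|\le K/s.
\]
Since $n=cu-wu$, we conclude that $|n'-n|\le K/s$. \qedsymbol

\begin{Corollary}
Let $H=\R^d$. For every $C$, the mapping $M$ belongs to $W^{1,2}_{\rm loc}(\Delta)$. On the open subset of $\Delta$ where the anchors are distinct, it belongs to $W^{1,p}_{\rm loc}$ for all $1\le p<5/2$, and for all $1\le p<3$ if $d=2$.
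\end{Corollary}
{\bf Proof.} In a closed box contained in the relevant open set, Theorems \ref{L2} and \ref{main} apply with uniform constants to all segments parallel to the axes. Now use the continuity of $M$, Fubini's theorem, and the description of Sobolev functions by absolute continuity on lines. \qedsymbol

\begin{Remark}\rm
Under \eqref{straight}, unbounded speed is caused by the constraint. If $C=H$, then $n=0$. At almost every time, either $\dot x$ equals some $v_i$, or $\sum_i(w_i/r_i)P_i(\dot x-v_i)=0$. In the second case let $a_j$ be a nearest anchor and take the inner product with $\dot x-v_j$. Then \eqref{wedge} gives $\|\dot x-v_j\|\le4LR^3/(\delta\sigma^2)$.
\end{Remark}

\section{Optimality of the estimates}

\subsection{Description}

All our examples have three anchors of equal weight. We multiply $f$ by $3$, which does not change $M$. The planar case is elementary.

\begin{Example}\label{plane}\rm
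In $\R^2$ let $C=[0,1]\times\{0\}$ and $a(t)=\big((0,-t),(1,0),(0,1)\big)$. The solution is $(\xi(t),0)$, where $\xi(t)$ minimizes $\sqrt{\xi^2+t^2}+1-\xi+\sqrt{\xi^2+1}$ on $[0,1]$. Clearly $\xi(0)=0$. For $t>0$ the derivative of this function is at most
\[
\xi-\frac{t^2}{2(\xi^2+t^2)},
\]
which is negative at $\xi=t^{2/3}/2$ when $t\le1/2$. So $\xi(t)\ge t^{2/3}/2$ for such $t$. If $\dot\xi$ were in $L^3$, H\"older's inequality would give $\xi(t)=o(t^{2/3})$. Hence $\dot x\notin L^3$.
\end{Example}

The other examples lie in $\R^3$, and therefore in every $H$ of dimension at least three. We prescribe the solutions at countably many times and take their convex hull as $C$. Convex hulls of sequences were used in a similar spirit by Kruskal \cite{Kruskal} and Shapiro \cite{Shapiro} to obtain nondifferentiable metric projections. If $x$ is not an anchor of $a$, put
\[
n(x,a)=\sum_{i=1}^3\frac{a_i-x}{\|a_i-x\|}.
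\]

\begin{Definition}\rm
A bounded family of pairs $(x,a)$, with $a\in\Delta$ and $x$ not an anchor of $a$, is {\it compatible} if
\[
\ip{n(x,a)}{x'-x}\le0
\]
for any two of its members $(x,a)$ and $(x',a')$.
\end{Definition}

Given a compatible family, let $C$ be the closed convex hull of its points $x$. Then $C$ is compact and $n(x,a)\in N(x,C)$, so $M(a)=x$ for every member.

Let $e_1,e_2,e_3$ be the standard basis. We work near the configuration $a^\circ=(0,e_2,e_3)$. For $x$ near $0$ and $a_2,a_3$ near $e_2,e_3$,
\begin{equation}\label{field}
n(x,a)=e_2+e_3-\frac{x-a_1}{\|x-a_1\|}+O\big(\|x\|+\|a_2-e_2\|+\|a_3-e_3\|\big).
\end{equation}
Up to first order in the two distant anchors, the objective is constant along any ray from $a_1$ whose unit direction $u$ satisfies $\ip u{e_2+e_3}=1$. We make the solution run back and forth along such rays.

\subsection{Straight motions}

For a large constant $\Lambda$ and $k\ge1$, put
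\[
\psi_k=\frac1{\Lambda k},\qquad t_k=6\psi_k^5,\qquad\rho_k=\begin{cases}\psi_k^4&k\text{ odd},\\2\psi_k^4&k\text{ even},\end{cases}
\]
\[
x_k=\big(t_k-\psi_k\rho_k,\ \rho_k,\ \tfrac12\psi_k^2\rho_k-5\psi_k^6\big).
\]

\begin{Lemma}\label{zigzag}
There is $\Lambda\ge12$ with the following property. If the tuples $a^k$ satisfy
\begin{equation}\label{tol}
\|a_1^k-t_ke_1\|\le\psi_k^8,\qquad\|a_i^k-e_i\|\le\psi_k^4\quad(i=2,3),
\end{equation}
then the family $(x_k,a^k)$ is compatible. Moreover, $\|x_k\|\le3\psi_k^4$ and $\|n(x_k,a^k)-e_3\|\le2\psi_k$.
\end{Lemma}
{\bf Proof.} All constants in $O(\cdot)$ are absolute. Fix $k\ne l$, and write $\psi=\psi_k$, $\chi=\psi_l$, $\mu=\max\{\psi,\chi\}$ and $\nu=(\psi,\psi^2/2,1)$. Direct calculation gives
\[
\ip\nu{x_k}=\psi^6,\qquad\ip\nu{x_l}=\chi^6+6\chi^5(\psi-\chi)+\tfrac12\rho_l(\psi-\chi)^2.
\]
We have $\rho_l/2\le\chi^4$ and
\[
\psi^6-\chi^6-6\chi^5(\psi-\chi)=(\psi-\chi)^2(\psi^4+2\psi^3\chi+3\psi^2\chi^2+4\psi\chi^3+5\chi^4).
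\]
Also $|\psi-\chi|\ge\Lambda\mu^2/2$. Consequently
\begin{equation}\label{gain}
\ip\nu{x_l-x_k}\le-(\psi-\chi)^2\mu^4\le-\tfrac14\Lambda^2\mu^8.
\end{equation}
Next, $x_k-t_ke_1=\rho_k(-\psi,1,O(\psi^2))$ and $\rho_k\ge\psi^4$. By \eqref{tol},
\[
\frac{x_k-a_1^k}{\|x_k-a_1^k\|}=\big(-\psi+O(\psi^3),\ 1-\tfrac12\psi^2+O(\psi^4),\ O(\psi^2)\big).
\]
Since $\|x_k\|\le3\psi^4$, formula \eqref{field} gives
\[
n(x_k,a^k)-\nu=\big(O(\psi^3),O(\psi^4),O(\psi^2)\big).
\]
This proves the bound on $n(x_k,a^k)-e_3$ for large $\Lambda$. Finally, $x_l-x_k=\big(O(\mu^5),O(\mu^4),O(\mu^6)\big)$, so
\[
\ip{n(x_k,a^k)-\nu}{x_l-x_k}=O(\mu^8).
\]
For large $\Lambda$ this error is dominated by \eqref{gain}. \qedsymbol

\medskip
Fix such a $\Lambda$. For even $k$ we have $\|x_k-x_{k+1}\|\ge\psi_k^4$ and $t_k-t_{k+1}\le30\Lambda\psi_k^6$. Suppose that an absolutely continuous curve $x$ covers the distance $\|x_k-x_{k+1}\|$ between the ends of an interval $I$ of length $t_k-t_{k+1}$. H\"older's inequality then gives, for $p\ge1$ and even $k$,
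\begin{equation}\label{cost}
\int_I\|\dot x\|^p\ge\frac{\psi_k^{4p}}{(30\Lambda\psi_k^6)^{p-1}}=c_p\,k^{2p-6},\qquad c_p>0.
\end{equation}

\begin{Theorem}\label{sharp52}
There is a compact convex set $C\subset\R^3$ such that, for the motion $a(t)=(te_1,e_2,e_3)$, we have $\dot x\notin L^{5/2}$.
\end{Theorem}
{\bf Proof.} Lemma \ref{zigzag} with $a^k=a(t_k)$ gives a set $C$ for which $x(t_k)=x_k$. By \eqref{cost}, $\int_0^1\|\dot x\|^{5/2}\ge c_{5/2}\sum_{k\text{ even}}1/k=\infty$. \qedsymbol

\subsection{Curved motions}

A curved motion can meet many copies of this structure. Let $Q_\beta$ be the rotation through the angle $\beta$ about the line $-e_3+\R e_2$:
\[
Q_\beta y=\big(y_1\cos\beta+(y_3+1)\sin\beta,\ y_2,\ (y_3+1)\cos\beta-y_1\sin\beta-1\big).
\]
It acts on tuples anchor by anchor. Call a compatible family a {\it block of size $\theta$} if all its members satisfy $\|x\|\le\theta^2$ and $\|n(x,a)-e_3\|\le\theta$.

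\begin{Lemma}\label{glue}
Let $\mathcal B_j$ be blocks of nonincreasing sizes $\theta_j$, with uniformly bounded anchors, and suppose that $\beta_j:=6\sum_{i\ge j}\theta_i\le1$ for all $j$. Then the pairs $(Q_{\beta_j}x,Q_{\beta_j}a)$, where $(x,a)\in\mathcal B_j$ and $j$ is arbitrary, form a compatible family.
\end{Lemma}
{\bf Proof.} Isometries preserve compatibility, so we need only consider $(x,a)\in\mathcal B_j$ and $(x',a')\in\mathcal B_l$ with $j\ne l$. Put $\beta=\beta_l-\beta_j$ and $\theta=\max\{\theta_j,\theta_l\}$. Then $6\theta\le|\beta|\le1$. After applying $Q_{-\beta_j}$, we must show that $\ip{n(x,a)}{Q_\beta x'-x}\le0$.

The vector $Q_\beta x'-x$ is within $2\theta^2$ of $Q_\beta0=(\sin\beta,0,\cos\beta-1)$, whose norm is at most $|\beta|$. Also $\|n(x,a)\|\le2$. Thus
\[
\ip{n(x,a)}{Q_\beta x'-x}\le\cos\beta-1+\theta|\beta|+4\theta^2\le\beta^2\Big(-\frac13+\frac16+\frac19\Big)<0.\quad\text{\qedsymbol}
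\]

\begin{Theorem}\label{sharp2}
There is a compact convex set $C\subset\R^3$ such that, for the uniform rotation $a(t)=Q_ta^\circ$, we have $\dot x\notin L^p$ for every $p>2$.
\end{Theorem}
{\bf Proof.} For $0\le t\le1$ we have $\|Q_t0-te_1\|\le t^2$ and $\|Q_te_i-e_i\|\le2t$ for $i=2,3$. As $\psi_k\le1/12$, the tuples $a^k=Q_{t_k}a^\circ$ satisfy \eqref{tol}. Put $k_j=\lceil j\log^2j\rceil$. By Lemma \ref{zigzag}, the pairs $(x_k,a^k)$ with $k\ge k_j$ form a block of size $\theta_j=2\psi_{k_j}$.

These sizes are summable. Keep only the indices $j\ge j_0$, where $j_0$ is so large that $\beta_{j_0}\le1/2$. Lemma \ref{glue} gives a set $C$ for which
\[
x(\beta_j+t_k)=Q_{\beta_j}x_k\qquad(j\ge j_0,\ k\ge k_j).
\]
The intervals $[\beta_j,\beta_j+t_{k_j}]$ lie in $[0,1]$ and are disjoint, since $t_{k_j}<6\theta_j$ and $\theta_j$ is nonincreasing. For $2<p<5/2$, inequality \eqref{cost} yields
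\[
\int_0^1\|\dot x\|^p\ge c_p\sum_{j\ge j_0}\ \sum_{k\ge k_j,\ k\text{ even}}k^{2p-6}\ge c_p'\sum_{j\ge j_0}k_j^{2p-5}=\infty,
\]
because $2p-5>-1$. The claim for larger $p$ follows. \qedsymbol

\medskip
Theorem \ref{L2} applies to all motions of class $C^{1,1}$. Our last result shows that no weaker H\"older condition on the velocities is enough, even for finite length.

\begin{Theorem}\label{infinite}
There are a compact convex set $C\subset\R^3$ and a motion $a:[0,1]\to\Delta$ of three distinct anchors, of class $C^{1,\alpha}$ for every $\alpha<1$, such that $x$ has infinite length.
\end{Theorem}
{\bf Proof.} We first construct new blocks. Put $e=e_2+e_3$ and
\[
u(\phi)=\frac e2+\frac{e_2-e_3}2\cos\phi-\frac{e_1}{\sqrt2}\sin\phi.
\]
Then $\|u(\phi)\|=1$, $u(0)=e_2$, $\|u'(\phi)\|=1/\sqrt2$, and
\[
\ip{e-u(\phi)}{u(\phi')}=\tfrac12\big(1-\cos(\phi-\phi')\big).
\]
Fix $\theta\in(0,1)$, a large absolute constant $\Gamma$, and a small $\rho>0$. For the integers $k\ge0$ such that $\phi_k:=k\Gamma\sqrt\rho\le\theta$, define
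\[
p_k=-\lambda_k\rho\,u(\phi_k),\qquad b^k=(-3\rho\,u(\phi_k),e_2,e_3),
\]
where $\lambda_k=1$ for odd $k$ and $\lambda_k=2$ for even $k$. By \eqref{field}, $n(p_k,b^k)=e-u(\phi_k)+O(\rho)$. For $l\ne k$ we get
\[
\ip{n(p_k,b^k)}{p_l-p_k}\le-\frac\rho6(\phi_k-\phi_l)^2+O(\rho^2)\le-\frac{\Gamma^2}6\rho^2+O(\rho^2),
\]
which is negative when $\Gamma$ is large enough. If $\rho$ is small in terms of $\theta$, the pairs $(p_k,b^k)$ thus form a block $\mathcal B(\theta,\rho)$ of size $\theta$. It has at least $\theta/(\Gamma\sqrt\rho)$ members, and $\|p_{k+1}-p_k\|\ge\rho$.

For $j\ge2$ let $\theta_j=4^{-j}$, so that $\beta_j=8\cdot4^{-j}$, and let $J_j=[2^{-j},3\cdot2^{-j-1}]$. The gap between $J_{j+1}$ and $J_j$ has length $2^{-j-2}$, while $\beta_j-\beta_{j+1}=6\cdot4^{-j}$. Hence there is a function $\beta\in C^{1,1}[0,1]$ equal to $\beta_j$ on each $J_j$. Choose smooth functions $0\le\eta_j\le1$, supported in $J_j$ and equal to $1$ on a nondegenerate interval $J_j'$. With $\varepsilon_j>0$ still to be chosen, put
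\[
h_j=\frac{\sqrt{\varepsilon_j}}{\log(1/\varepsilon_j)},\qquad y_j(t)=-3\varepsilon_j\eta_j(t)\,u\big(\theta_j\sin^2(t/h_j)\big).
\]
For fixed $j$ and $\varepsilon_j\to0$ we have, uniformly in $t$,
\[
\|y_j\|\le3\varepsilon_j,\qquad\|\dot y_j\|=O\big(\sqrt{\varepsilon_j}\log(1/\varepsilon_j)\big),\qquad\|\ddot y_j\|=O\big(\log^2(1/\varepsilon_j)\big).
\]
By interpolation, $y_j\to0$ in $C^{1,\alpha}$ for each $\alpha<1$. We take $\varepsilon_j$ so small that $\mathcal B(\theta_j,\varepsilon_j)$ is a block and the norm of $y_j$ in $C^{1,1-1/j}$ is at most $2^{-j}$. Then $y=\sum_jy_j$ belongs to every $C^{1,\alpha}$ with $\alpha<1$, and $\|y\|\le1/4$. The motion
\[
a(t)=Q_{\beta(t)}(y(t),e_2,e_3)
\]
has the required smoothness, and its anchors are distinct and non-collinear.

Let $C$ be obtained from the blocks $\mathcal B(\theta_j,\varepsilon_j)$ by Lemma \ref{glue}. Below, $c_j>0$ denotes constants independent of $\varepsilon_j$, and $\varepsilon_j$ is small. On $J_j'$ the angle $\theta_j\sin^2(t/h_j)$ sweeps $[0,\theta_j]$ monotonically at least $c_j/h_j$ times. During each sweep, $x$ visits the points $Q_{\beta_j}p_k$ in order, and so travels at least $c_j\sqrt{\varepsilon_j}$. The length of $x$ on $J_j'$ is therefore at least $c_j^2\log(1/\varepsilon_j)$. Decreasing $\varepsilon_j$ if necessary, we make this at least $1$ for every $j$. \qedsymbol

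\begin{Remark}\rm
Two cases remain open: straight motions in which anchors collide, and curved motions in the plane. Theorem \ref{L2} applies to both when the velocities have bounded variation, but we have not determined whether its exponent can be improved there.
\end{Remark}

\end{document}
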